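# MINIMAX ESTIMATION OF A LOG-SPECTRAL DENSITY WHERE THE GAUSSIAN RATES FAIL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Estimation of a log-spectrum at $T$ Fourier frequencies is studied in Wahba's model, in which the periodogram ordinates are independent exponential variables. The loss is the mean $u$th power error, $2\le u<\infty$, and the discrete wavelet coefficients lie in a Besov body $B^r_{p,q}(A)$ with $rp<1$ and $p(2r+1)<u$. For quadratic loss, the boundary case of $\ell_p$ balls is included.

The order of the minimax risk is found throughout this zone. It is always larger than with Gaussian errors, it changes form at $r=1/p-1$, and one estimator attains it for all these bodies and losses. For $q=p$ and $r\ge 1/p-1$ the asymptotic constant is also found. At $r=1/p-1$ it is determined by an ergodic optimization problem for the doubling map. No rule that treats the resolution levels separately attains the rate when $r<1/p-1$. For $u=2$ and $q=p$, no such rule is asymptotically minimax anywhere in the zone.

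*Key words and phrases:* Besov body, exact constant, log-spectral density, minimax lower bound, wavelets.

## 1. Introduction

Taking the logarithm of the periodogram turns spectral estimation into regression with additive errors (Wahba (1980)). The errors have an exponential left tail and a doubly exponential right tail. A log-periodogram therefore contains deep, narrow notches that are pure noise, but no peaks of comparable size.

Moulin (1994) and Gao (1997) dealt with these errors by raising the wavelet thresholds at fine levels. Pensky, Vidakovic and De Canditiis (2007) built the skewness into a Bayesian model and obtained an asymmetric shrinkage rule, BAMS-LP. Their analysis rests on two premises. One is that decorrelation allows the wavelet coefficients to be modeled one at a time. The other, adopted in the absence of lower bounds, is that the Gaussian minimax rate is the proper benchmark.

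For $r>1/p$ there is good support for the second premise. Neumann and Spokoiny (1995), Delyon and Juditsky (1996) and Averkamp and Houdré (2005) show that thresholding attains Gaussian rates under moment conditions. Pensky (2006) studies Bayes rules under non-Gaussian errors.

Error tails are known to matter in sparse problems. Averkamp and Houdré (2003) study their effect on optimal thresholds. Comminges, Collier, Ndaoud and Tsybakov (2021) obtain a squared logarithm in the risk for sparse vectors under exponential tails. Donoho and Jin (2006) treat sparse peaks in exponential data. In the last two papers the errors are independent in the basis in which the signal is sparse. For a log-periodogram, the errors are independent across frequencies while the signal is sparse in wavelets, and a single large error appears at many levels.

In this paper we exhibit a zone of Besov bodies and losses in which both premises fail, and we determine what replaces them. We work in Wahba's model, with loss measured at the Fourier frequencies. The least favorable spectra consist of notches that imitate the noise. A notch has one sign, so it cannot be built from fine wavelets alone, and the minimax risk depends on what its coarser wavelets cost in the Besov norm. This gives three regimes of rates (Theorem 1) and, for $q=p$, exact constants in two of them (Theorem 2).

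An estimator can exploit this cost only by comparing levels (Theorem 3). With Gaussian errors, by contrast, coordinatewise thresholding is asymptotically minimax over sparse $\ell_p$ balls (Donoho and Johnstone (1994); see also Donoho and Johnstone (1998)). To our knowledge, the minimax risk in Wahba's model has not been determined before in this zone.

## 2. Model and Estimator

### 2.1. Likelihood

Let $T=2^J$, and let $g(i)$ be the log-spectral density at the $i$th Fourier frequency. We observe

$$z(i)=g(i)+\varepsilon(i),\qquad \varepsilon(i)=\ln E_i+\gamma,\qquad i\in\mathbb Z_T. \tag{2.1}$$

Here the $E_i$ are independent standard exponential variables and $\gamma$ is Euler's constant, so the errors are centered. This is the regression model from which BAMS-LP is derived. It is exact for Gaussian circulant series, and we make no claim about other stationary series.

### 2.2. Wavelet coefficients

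Fix a compactly supported orthonormal wavelet $\psi$ with filter length $F$. We assume that it is the Haar wavelet or has a Hölder continuous scaling function.

Levels are indexed by their *depth* $m=J-j$, so $m=1$ is the finest. Let $\varphi_{mk}$ and $\psi_\lambda$, $\lambda=(m,k)$, be the unit vectors of the periodized discrete transform. In particular, $\varphi_{0k}=e_k$ is the $k$th coordinate vector. Both $\varphi_{mk}$ and $\psi_\lambda$ vanish outside the arc $I_\lambda$ of $F2^m$ points that starts at $x_\lambda=2^mk$. We use the same notation for the transform on $\mathbb Z$.

The following facts are standard (Daubechies (1992, Chap. 6)):

$$\|\varphi_{mk}\|_\infty+\|\psi_{mk}\|_\infty\le C2^{-m/2},\qquad \sum_k\varphi_{mk}\equiv2^{-m/2},\qquad \sum_i\psi_{mk}(i)=0, \tag{2.2}$$

and, on $\mathbb Z$,

$$\sup_{i,k}\big|2^{m/2}\psi_{mk}(i)-\psi(2^{-m}i-k)\big|\to0\qquad(m\to\infty). \tag{2.3}$$

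For a vector $y$, put $y_\lambda=\langle y,\psi_\lambda\rangle$, $\tilde y_\lambda=2^{m/2}y_\lambda$ and $y(Q)=\sum_{i\in Q}y(i)$. The coefficients of $z$, $g$ and $\varepsilon$ are denoted by $d_\lambda$, $\theta_\lambda$ and $\zeta_\lambda$. Let $P_m$ be the orthogonal projection onto the span of the $\varphi_{mk}$, and let $\Delta_m=P_{m-1}-P_m$. Norms of vectors are unnormalized.

### 2.3. The estimator

Fix $\eta\in(0,1/2)$ and let $\ell$ be a fixed positive multiple of $\ln T$. Define $L=2^M$ by $\ell\le L<2\ell$. Put $\tau=C_\eta\sqrt\ell$, where the constant $C_\eta$ of Lemma 1 depends only on $\eta$ and the wavelet.

A *block* $b$ is an arc of $L$ points. Let

$$\Lambda(b)=\{\lambda: m\le M,\ x_\lambda\in b\},\qquad \Lambda^+(b)=\{\lambda:m\le M,\ \mathrm{dist}(x_\lambda,b)\le3FL\}.$$

An array $(y_\lambda)$ is *$t$-explained on $b$* if some vector $v$ satisfies

$$v\ge0,\qquad \|v\|_1\le\ell,\qquad |y_\mu+v_\mu|\le t\quad\text{for all }\mu\in\Lambda^+(b). \tag{2.4}$$

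That is, near $b$ the array looks like the transform of notches of total size at most $\ell$. Deciding (2.4) is a linear feasibility problem with $O(\ln T)$ variables and constraints.

Given a partition $\mathcal P$ of $\mathbb Z_T$ into blocks, define $\hat g_{\mathcal P}$ as follows.

1. If $d$ is $2\tau$-explained on $b\in\mathcal P$, *discard* $b$: set $\hat\theta_\lambda=0$ for all $\lambda\in\Lambda(b)$.
2. For every other $\lambda$, set $\hat\theta_\lambda=d_\lambda\mathbf 1(|d_\lambda|>2\tau)$.
3. Keep the empirical scaling coefficient and invert the transform.

The estimator $\hat g$ is the average of $\hat g_{\mathcal P}$ over the $L$ possible partitions.

Averaging over shifts follows Coifman and Donoho (1995). Representing outliers by an extra vector of spikes is familiar from robust denoising (Sardy, Tseng and Bruce (2001)). Here the essential features are the sign constraint and the local bound on $\|v\|_1$.

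## 3. Minimax Convergence Rates

Let $r,p,A>0$ and $0<q\le\infty$, and put

$$s=r+\tfrac12-\tfrac1p,\qquad \alpha=p+rp-1,\qquad A_T=AT^{1/p-r}.$$

The Besov body $B^r_{p,q}(A)$ consists of the vectors $g$ with

$$\|g\|_B:=\Big\{\sum_{m=1}^J\Big(2^{-msp}\sum_k|\theta_{mk}|^p\Big)^{q/p}\Big\}^{1/q}\le A_T, \tag{3.1}$$

with a supremum if $q=\infty$. This is the usual Besov constraint of radius $A$ on the rescaled discrete coefficients $T^{-1/2}\theta$. Note that $2^{-msp}|\theta_\lambda|^p=2^{-m\alpha}|\tilde\theta_\lambda|^p$. The mean of $g$ is left free. Our lower bounds use vectors of mean zero, so bounding it would change nothing.

For $2\le u<\infty$, let

$$R(T,\bar g)=\sup_{g\in B^r_{p,q}(A)}T^{-1}E\|\bar g-g\|_u^u,\qquad R^*(T)=\inf_{\bar g}R(T,\bar g), \tag{3.2}$$

where the infimum is over all estimators. We assume throughout that

$$rp<1,\quad\text{and either}\quad p(2r+1)<u\quad\text{or}\quad\big[\,p(2r+1)=u=2,\ q\le p\,\big]. \tag{3.3}$$

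The second alternative includes the $\ell_p$ balls of wavelet coefficients, $0<p<2$.

### 3.1. Asymptotic results

**Theorem 1.** *Under (2.1) and (3.3), $R^*(T)\asymp T^{-rp}\rho_T$, where*

$$\rho_T=\begin{cases}(\ln T)^{u-p}, & r>1/p-1,\\ (\ln T)^{u-p}(\ln\ln T)^{-p/q}, & r=1/p-1,\\ (\ln T)^{u-1+rp}, & r<1/p-1.\end{cases} \tag{3.4}$$

*The estimator $\hat g$ with $\eta=1/4$ and $\ell=2\ln T$ attains this order in every case.*

The three cases correspond to $\alpha>0$, $\alpha=0$ and $\alpha<0$.

To state the constants, first let $\alpha>0$. For finitely supported sequences $v$ on $\mathbb Z$, define

$$[v]=\sum_{m\ge1}2^{-m\alpha}\sum_k|\tilde v_{mk}|^p,\qquad K=\sup\Big\{\frac{\|v\|_u^u}{[v]}:\ v\ge0,\ 0<\|v\|_1\le1\Big\}. \tag{3.5}$$

For $\alpha=0$, define

$$\Psi(x)=\sum_{k\in\mathbb Z}|\psi(x-k)|^p,\qquad \kappa=\min_\pi\int\Psi\,d\pi. \tag{3.6}$$

The minimum is over the probability measures on $\mathbb R/\mathbb Z$ that are invariant under $x\mapsto2x$.

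**Theorem 2.** *Assume (2.1), (3.3) and $q=p$.*

*(i) If $r>1/p-1$, then $0<K<\infty$ and*

$$R^*(T)\sim KA^pT^{-rp}(rp\ln T)^{u-p}.$$

*(ii) If $r=1/p-1$, then $0<\kappa<\infty$ and*

$$R^*(T)\sim\frac{A^pT^{-rp}(rp\ln T)^{u-p}}{\kappa\,\log_2\ln T}.$$

*In both cases, $\hat g$ with $\ell=(1-2\eta)^{-1}rp\ln T$ satisfies $\limsup R(T,\hat g)/R^*(T)\le(1-2\eta)^{p-u}$.*

**Corollary 1.** *For the Haar wavelet, $\kappa=1$, and $K=2^\alpha-1$ whenever $0<\alpha\le1$. The inequality $\alpha\le1$ always holds if $u=2$.*

**Remark 1.** With Gaussian errors in (2.1), hard thresholding at a large multiple of $\sqrt{\ln T}$ gives $E|\hat\theta_\lambda-\theta_\lambda|^u\le C\min(|\theta_\lambda|,\sqrt{\ln T})^u+C/T$. By (6.2) below, its risk is $O(T^{-rp}(\ln T)^{(u-p)/2})$. This is of smaller order than $R^*(T)$ in all three cases. The power $T^{-rp}$ itself is known from density estimation (Goldenshluger and Lepski (2014)).

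**Remark 2.** Pensky, Vidakovic and De Canditiis (2007) consider quadratic loss and $r>r^*$, where $r^*\ge1/p-1/2$. That case lies outside (3.3), so our results do not contradict theirs. For larger $u$, however, (3.3) includes indices in their range. Examples are $p=2$, $0<r<1/2$, $u=4$, and $p=1$, $r^*<r<1$, $u=3$.

**Remark 3.** The last two cases of (3.4) are due to skewness. With Laplace errors, the log-likelihood ratio of a signal $w$ against zero is at most $C\|w\|_1$. The proof of Lemma 5 then applies to $w=c(\ln T)\psi_{10}$ for small $c$. It gives a lower bound of order $T^{-rp}(\ln T)^{u-p}$ throughout (3.3).

## 4. Comparisons with Levelwise Rules

Call an estimator *levelwise* if, for each $m$, its coefficients at depth $m$ are a function of $(d_{mk})_k$ alone. The function may be asymmetric and may depend on $T,r,p,q,A$ and $u$.

This class contains BAMS-LP with any nonrandom hyperparameters, Gao's rule, and its asymmetric modification GAOA. It also contains the rules of Cai (1999) and Johnstone and Silverman (2005) with known variance. It does not contain translation invariant versions of these rules.

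For $u=2$, put

$$K_1=\sup\frac{\sum_kv_{mk}^2}{2^{-msp}\sum_k|v_{mk}|^p}, \tag{4.1}$$

where the supremum is over $m\ge1$ and over $v$ as in (3.5) with $\Delta_mv\ne0$.

**Theorem 3.** *Assume (2.1) and (3.3). There is $c>0$ such that, for large $T$, every levelwise estimator satisfies*

$$R(T,\bar g)\ge cT^{-rp}(\ln T)^{u-p}.$$

*If $u=2$, then, uniformly over levelwise estimators,*

$$R(T,\bar g)\ge(K_1-o(1))A^pT^{-rp}(rp\ln T)^{2-p}.$$

*If in addition $r>1/p-1$, then $K_1>K$.*

Thus levelwise rules lose at least a factor of order $(\ln T)^{1-p-rp}$ when $r<1/p-1$, and of order $(\ln\ln T)^{p/q}$ when $r=1/p-1$. For $u=2$ and $q=p$, they lose at least a constant factor in the remaining case.

**Corollary 2.** *For the Haar wavelet, with $u=2$, $q=p$ and $\max(0,1/p-1)<r\le1/p-1/2$, every sequence of levelwise estimators satisfies*

$$\limsup\frac{R^*(T)}{R(T,\bar g)}\le2(1-2^{-\alpha}).$$

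For $\ell_p$ balls, $\alpha=p/2$. The bound on efficiency is then about $0.81$ for $p=3/2$, $0.59$ for $p=1$ and $0.32$ for $p=1/2$.

## 5. Conclusions

In the zone (3.3), the skewed errors of Wahba's model determine the minimax risk. Their long left tail makes the Gaussian rate unattainable. Their short right tail lets an estimator distinguish signal from noise by comparing levels, which no choice of independent priors or asymmetric thresholds can do.

We have not found the constant for $q\ne p$ or for $r<1/p-1$. The rates are attained adaptively, but approaching the constants in Theorem 2 uses the value of $rp$.

## Appendix: Proofs

Constants $C,c>0$ may depend on the wavelet and on the fixed parameters. We take $T$ large. All $o(\cdot)$ terms are uniform over $g\in B^r_{p,q}(A)$, partitions and blocks. By (2.2),

$$|y_\lambda|\le\|y\|_1,\qquad|\tilde y_\lambda|\le C\sum_{i\in I_\lambda}|y(i)|,\qquad\sum_\lambda|y_\lambda|\le C\|y\|_1,\qquad\|P_my\|_\infty\le C2^{-m}\|y\|_1. \tag{6.1}$$

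Put $\beta=0$ if $u=2$. Otherwise fix $\beta$ with $\max(0,sp)<\beta<u/2-1$, which is possible by (3.3). For any array $(y_\lambda)$ and any $g\in B^r_{p,q}(A)$,

$$\Big\|\sum_\lambda y_\lambda\psi_\lambda\Big\|_u^u\le C\sum_\lambda2^{-m\beta}|y_\lambda|^u,\qquad\sum_\lambda2^{-m\beta}|\theta_\lambda|^p\le CA_T^p. \tag{6.2}$$

For $u=2$ the first inequality is Parseval's identity. For $u>2$ it follows from $\|\sum_ky_{mk}\psi_{mk}\|_u^u\le C2^{-m(u/2-1)}\sum_k|y_{mk}|^u$ and the triangle and Hölder inequalities. The second holds because either $\beta>sp$, or $\beta=s=0$ and $q\le p$.

**Lemma 1.** *The constant $C_\eta\ge1$ can be chosen so that the following hold.*

*(a) Each absolute moment of $\zeta_\lambda$ is bounded uniformly in $\lambda$ and $T$, and $\Pr(|\zeta_\lambda|>\tau)\le2e^{-c\tau}$. For $m>M$, this probability is at most $2e^{-2\ell}$.*

*(b) For each block $b$, the probability that $\zeta$ is not $\tau$-explained on $b$ is at most $2e^{-(1-\eta)\ell}$.*

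**Proof of Lemma 1.** Bernstein's inequality and (2.2) give

$$\Pr(|\zeta_\lambda|>x)\le2\exp\{-c\min(x^2,x2^{m/2})\},$$

which implies (a).

For (b), take an arc $I$ of at most $C\ell$ points that contains $I_\mu$ for all $\mu\in\Lambda^+(b)$. For a constant $a>0$, put $v(i)=(-\varepsilon(i)-a)_+$ on $I$ and $v=0$ elsewhere. Since $\Pr(\varepsilon(i)<-x)\le e^{-x}$, we have $Ee^{(1-\eta/2)v(i)}\le1+2e^{-a}/\eta$. Hence

$$\Pr(\|v\|_1>\ell)\le\exp\{-(1-\eta/2)\ell+C\ell e^{-a}/\eta\}\le e^{-(1-\eta)\ell}$$

if $a=a(\eta)$ is large.

On $I$, the variables $\varepsilon(i)+v(i)=\max(\varepsilon(i),-a)$ are i.i.d. and sub-Gaussian. Each $\psi_\mu$ has sum zero and norm one, so $\Pr(|\zeta_\mu+v_\mu|>\tau)\le2e^{-c(a)\tau^2}$. There are at most $C\ell$ indices $\mu$. For large $C_\eta$, the union of these events has probability at most $e^{-\ell}$. ∎

Call a block $b$ *masked* if the true array $\theta$ is $3\tau$-explained on $b$. For each masked block, fix a corresponding vector $v=v^b$ and put

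$$g^b=\sum_{\lambda\in\Lambda(b),\ |\theta_\lambda|>6\tau}\theta_\lambda\psi_\lambda.$$

The coefficients in this sum satisfy $|\theta_\lambda|\le2|v_\lambda|$. Let $t_b$ be the largest of their moduli, or zero if the sum is empty. By (6.1),

$$t_b\le\|g^b\|_2\le2\ell,\qquad\sum_\lambda|g^b_\lambda|\le C\ell,\qquad2^{m/2}|g^b_\lambda|\le C\ell. \tag{6.3}$$

Let $D(\mathcal P)$ be the maximum of $\|\sum_{b\in\mathcal K}g^b\|_u^u$ over sets $\mathcal K$ of masked blocks of $\mathcal P$. Let $\bar D$ be its average over the partitions.

**Lemma 2.** *If $(1-2\eta)\ell\ge rp\ln T$, then*

$$\big(E\|\hat g-g\|_u^u\big)^{1/u}\le\bar D^{1/u}+C\big(A_T^p\ell^{(u-p)/2}\big)^{1/u}.$$

**Proof of Lemma 2.** Fix $\mathcal P$, and let $\mathcal K$ consist of the blocks that are both masked and discarded. Put $h=\hat g_{\mathcal P}-g+\sum_{b\in\mathcal K}g^b$. By convexity and Minkowski's inequality, it suffices to show that $E\|h\|_u^u\le CA_T^p\tau^{u-p}$.

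First let $|\theta_\lambda|>\tau$. Then $|h_\lambda|\le6\tau+|\zeta_\lambda|$, unless $\lambda\in\Lambda(b)$ for a block that is discarded but not masked. That event forces $|\zeta_\mu|>\tau$ for some $\mu\in\Lambda^+(b)$, so its probability is at most $C\ell e^{-c\tau}$. On it, $|h_\lambda|\le\ell+2\tau+|\zeta_\lambda|$. Thus $E|h_\lambda|^u\le C\tau^u$.

Now let $|\theta_\lambda|\le\tau$. Then $|h_\lambda|\le|\theta_\lambda|+|\zeta_\lambda|\mathbf 1(\hat\theta_\lambda\ne0)$, and $\hat\theta_\lambda\ne0$ implies $|\zeta_\lambda|>\tau$. We bound the $u$th moment of the second term using Lemma 1 and Hölder's inequality.

- If $m>M$, it is at most $Ce^{-\ell}$.
- Suppose that $\lambda\in\Lambda(b)$ and $|\theta_\mu|\le\tau$ throughout $\Lambda^+(b)$. Then $b$ is discarded whenever $\zeta$ is $\tau$-explained on it, so the moment is at most $Ce^{-(1-2\eta)\ell}$.
- For the remaining $\lambda$, it is at most $Ce^{-c\tau}$. By (6.2) there are at most $C\ell2^{M\beta}A_T^p$ such indices, so their total contribution is $O(A_T^p)$.

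The scaling coefficient contributes $O(1)$. Therefore, by (6.2),

$$E\|h\|_u^u\le C\sum_\lambda2^{-m\beta}\min(|\theta_\lambda|,\tau)^u+CTe^{-(1-2\eta)\ell}+CA_T^p\le CA_T^p\tau^{u-p}.\qquad∎$$

A dyadic interval of depth $m$ is a set $Q=\{2^mk,\dots,2^m(k+1)-1\}$. It is *near* $b$ if $0\le m\le M$ and it meets $I_\lambda$ for some $\lambda\in\Lambda(b)$. The next lemma shows that concentrated mass of one sign must appear at greater depths. Its positive test function is of the type used by Walter and Shen (1999).

**Lemma 3.** *If $b$ is masked and $Q$ is a dyadic interval of depth $m$ near $b$, then*

$$v^b(Q)\le C_1\tau2^{m/2}+C_1\sum_{n=m+1}^M2^{m-n}\max_{\mu=(n,k)\in\Lambda^+(b)}|\tilde\theta_\mu|\exp\{-c_12^{-n}\mathrm{dist}(x_\mu,Q)\}. \tag{6.4}$$

**Proof of Lemma 3.** Write $v=v^b$, and let $Q$ start at $2^mk_0$. With $|k-k_0|$ denoting cyclic distance and $S=2^{M-m}$, put

$$a_k=e^{-c_0\min(|k-k_0|,S)},\qquad h=2^{m/2}\sum_ka_k\varphi_{mk}.$$

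On the $k$th dyadic interval of depth $m$, only indices within $F$ of $k$ contribute. There, (2.2) gives $|h/a_k-1|\le C(e^{c_0F}-1)\le1/2$ if $c_0$ is small. So $h\ge0$ everywhere and $h\ge1/2$ on $Q$. Subtracting $e^{-c_0S}$ from each weight and using $v\ge0$, we obtain

$$v(Q)\le2\langle v,h\rangle\le2e^{-c_0S}\ell+2\sum_{|k-k_0|<S}e^{-c_0|k-k_0|}2^{m/2}|\langle v,\varphi_{mk}\rangle|.$$

The first term is at most $C\ell/S\le C2^m$.

Expand $\varphi_{mk}$ in the wavelets of depths $m+1,\dots,M$ and the scaling vectors of depth $M$. For $\mu$ of depth $n$, we have $|\langle\varphi_{mk},\psi_\mu\rangle|\le C2^{(m-n)/2}$. Also $\|P_Mv\|_\infty\le C$. Hence

$$2^{m/2}|\langle v,\varphi_{mk}\rangle|\le C2^m+C\sum_{n=m+1}^M2^{m-n}\sum_\mu|\tilde v_\mu|,$$

where the inner sum is over the boundedly many $\mu$ of depth $n$ for which $I_\mu$ meets $I_{mk}$.

For these $\mu$, $\mathrm{dist}(x_\mu,Q)\le F2^n+2^m|k-k_0|$. It follows that $\mu\in\Lambda^+(b)$, and so $|\tilde v_\mu|\le|\tilde\theta_\mu|+3\tau2^{n/2}$. It also follows that

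$$e^{-c_0|k-k_0|/2}\le C\exp\{-c_02^{-n-1}\mathrm{dist}(x_\mu,Q)\}.$$

Sum the remaining factor $e^{-c_0|k-k_0|/2}$ over $k$. Since $2^m\le C\tau2^{m/2}$ and $\sum_{n>m}2^{m-n/2}\le C2^{m/2}$, we obtain (6.4). ∎

For $q=p$, put $N_0=A_T^p\ell^{-p}$ if $\alpha>0$, and $N_0=A_T^p\ell^{-p}/M$ if $\alpha=0$.

**Lemma 4.** *For every partition, $D(\mathcal P)\le CA_T^p\rho_T$.*

*Suppose further that $q=p$, $\alpha\ge0$ and $0<\delta<1$. Then at most $C(\delta)N_0$ masked blocks of $\mathcal P$ have $t_b>\delta\ell$. Any set $\mathcal K$ of the other masked blocks satisfies*

$$\Big\|\sum_{b\in\mathcal K}g^b\Big\|_u^u\le(C\delta^c+o(1))N_0\ell^u.$$

**Proof of Lemma 4.** We bound the weighted sum $\sum_b\sum_\lambda2^{-m\beta}|g^b_\lambda|^u$. By (6.2), coefficients of modulus at most $t$ contribute at most

$$Ct^{u-p}A_T^p. \tag{6.5}$$

*Case $\alpha>0$.* Apply (6.5) with $t=2\ell$ and with $t=\delta\ell$. By (6.3), a coefficient of $g^b$ exceeding $\delta\ell$ has depth bounded in terms of $\delta$. Thus (3.1) allows at most $C(\delta)N_0$ such coefficients.

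*Case $\alpha=0$.* Here $p<1$. By (6.5), blocks with $t_b\le\ell^{0.9}$ contribute $o(A_T^p\rho_T)$.

For any other masked block, (6.3) shows that $t_b$ is attained at an index $\lambda$ of depth at most $M/4$. Since $v^b(I_\lambda)\ge t_b/2$, for each $m\in[M/4,M/2]$ there is a dyadic interval of depth $m$ near $b$ with mass at least $t_b/(2F)$. For these $m$, $\tau2^{m/2}=O(\ell^{3/4})=o(t_b)$.

Apply (6.4), raise it to the power $p$ and sum over the blocks. Each $\mu$ belongs to boundedly many sets $\Lambda^+(b)$, so

$$\sum_{b:\,t_b>\ell^{0.9}}t_b^p\le C\sum_{n>m}2^{p(m-n)}\sum_k|\tilde\theta_{nk}|^p,\qquad M/4\le m\le M/2.$$

Take the $\ell_{q/p}$ quasi-norm in $m$. Convolution with a geometric sequence is bounded in this quasi-norm, and therefore

$$\sum_{b:\,t_b>\ell^{0.9}}t_b^p\le CA_T^pM^{-p/q}. \tag{6.6}$$

By (6.3), block $b$ contributes at most $C\ell t_b^{u-1}=C\ell^{u-p}(t_b/\ell)^{u-1-p}t_b^p$. As $u-1-p>0$, all the assertions follow from (6.6).

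*Case $\alpha<0$.* We use a Calderón–Zygmund stopping argument. Fix a masked block and write $v=v^b$. Call a dyadic interval $Q$ near $b$ *heavy* if $v(Q)>2C_1\tau|Q|^{1/2}$. Let $\Omega$ be the union of the heavy intervals.

By (6.4), no interval of depth $M$ is heavy. A maximal heavy interval therefore has a parent that is near $b$ and not heavy, so it satisfies $v(Q)\le C\tau|Q|^{1/2}$. Summing over the maximal heavy intervals gives

$$\|v\mathbf 1_\Omega\|_2^2\le\sum_Qv(Q)^2\le C\tau^2|\Omega|. \tag{6.7}$$

Let $Q$ be heavy, of depth $m$. By (6.4) and $\sum_{k\ge1}2^{-k/2}<3$, some $\mu\in\Lambda^+(b)$ of depth $n>m$ satisfies

$$|\theta_\mu|\exp\{-c_12^{-n}\mathrm{dist}(x_\mu,Q)\}>\tau/3.$$

All of $Q$ then lies within distance $2^n\{1+c_1^{-1}\ln(3|\theta_\mu|/\tau)\}\le C2^n(|\theta_\mu|/\tau)^p$ of $x_\mu$. Consequently,

$$|\Omega|\le C\tau^{-p}\sum_{\mu=(n,k)\in\Lambda^+(b)}2^n|\theta_\mu|^p. \tag{6.8}$$

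The vector $v\mathbf 1_{\Omega^c}$ has mass at most $2C_1\tau|Q|^{1/2}$ on every dyadic $Q$ near $b$. By (6.1), its coefficients in $\Lambda(b)$ are $O(\tau)$. Hence each coefficient of $g^b$ has modulus at most $C\tau$ or at most $2|(v\mathbf 1_\Omega)_\lambda|$.

Coefficients of the first kind are covered by (6.5). By (6.3), (6.7) and (6.8), those of the second kind contribute, over all blocks, at most

$$C\ell^{u-2}\tau^{2-p}\sum_{n\le M}2^n\sum_k|\theta_{nk}|^p\le C\ell^{u-2}\tau^{2-p}A_T^p\sum_{n\le M}2^{n(rp+p/2)}\le CA_T^p\ell^{u-1+rp}.$$

Since $(u-p)/2<u-1+rp$, the proof is complete. ∎

The lower bounds use a prior with one signal in each of many independent segments, a device familiar from sparse Gaussian estimation (Johnstone (2019, Chap. 8)).

Fix $\delta\in(0,1)$. Let $v$ be a fixed sequence as in (3.5), or let $v=e_i$, where $i$ may depend on $T$. For a large constant $H=H(\delta)$, define $x$, $m_1$ and $w$ by

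$$x=(1-\delta)rp\ln T,\qquad H\ln T\le2^{m_1}<2H\ln T,\qquad w=-x(v-P_{m_1}v). \tag{6.9}$$

Thus $w$ is a notch together with a shallow correction that removes all depths above $m_1$.

**Lemma 5.** *With $w$ as in (6.9), $\|w\|_u\ge x\|v\|_u-O(1)$ and*

$$TR^*(T)\ge(1-o(1))A_T^p\,\|w\|_u^u/\|w\|_B^p. \tag{6.10}$$

*If $v$ and $m$ are fixed and $\Delta_mv\ne0$, then every levelwise estimator satisfies*

$$TR(T,\bar g)\ge(c_u-o(1))A_T^p\,\|\Delta_mw\|_u^u/\|\Delta_mw\|_B^p, \tag{6.11}$$

*where $c_u>0$ and $c_2=1$.*

**Proof of Lemma 5.** The vector $w$ is supported on at most $C2^{m_1}$ points, and $\|xP_{m_1}v\|_\infty\le Cx2^{-m_1}\le1$ for large $H$. Restricting $w$ to the support of $v$ gives the bound on $\|w\|_u$.

Under the signal $w$, the log-likelihood ratio of $w$ against zero is

$$\sum_i\{E_i(e^{w(i)}-1)-w(i)\}.$$

Its variance is $O(\ln T)$, because $w\le1$. The function $e^y-1-y$ is at most $|y|$ for $y\le1$, and at most $y^2$ for $|y|\le1$. Use the first bound on the support of $v$ and the second elsewhere. For large $H$, the mean of the log-likelihood ratio is then at most

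$$x+O(1)+Cx/H\le(1-\delta/2)rp\ln T. \tag{6.12}$$

Let $w'$ be $w$ or $\Delta_mw$, and put $N=\lfloor A_T^p/\|w'\|_B^p\rfloor=T^{1-rp+o(1)}$. Choose $N$ disjoint segments of $\mathbb Z_T$, each consisting of $n=T^{rp+o(1)}$ slots. Each slot is an arc of length $O(2^{m_1})$. It contains a translate of $w$ by a multiple of $2^{m_1}$, together with the supports of all wavelets present in that translate.

Choose one slot uniformly and independently in each segment. Let $g$ and $g'$ be the sums of the corresponding translates of $w$ and $w'$. Then $\|g'\|_B^p=N\|w'\|_B^p\le A_T^p$. We claim that any estimator $f$ based on $z=g+\varepsilon$ satisfies

$$E\|f-g'\|_u^u\ge(1-o(1))N\|w'\|_u^u, \tag{6.13}$$

where the expectation includes the choice of slots.

Consider one segment, and condition on the data outside it. Let $\Pr_k$ be the law when slot $k$ is occupied, and $\Pr_0$ the law when the segment is empty. Fix $\sigma\in(0,1)$. Let $G_k$ be the event that, on this segment, $f$ is within $\ell_u$ distance $(1-\sigma)\|w'\|_u$ of the $k$th translate of $w'$.

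On $G_k$, the norm of $f$ is at most $2\|w'\|_u$ on the segment and at least $\sigma\|w'\|_u$ on slot $k$. So at most $(2/\sigma)^u$ of these events occur together. By (6.12) and Chebyshev's inequality,

$$\frac1n\sum_k\Pr\nolimits_k(G_k)\le o(1)+n^{-\delta/4}\sum_k\Pr\nolimits_0(G_k)\le o(1)+n^{-\delta/4}(2/\sigma)^u\to0.$$

Summing the losses over the segments and letting $\sigma\downarrow0$ proves (6.13). With $w'=w$, this gives (6.10).

With $w'=\Delta_mw$, take $f=\Delta_m\bar g$. For a levelwise rule, $f$ has the same law under $g$ as under $g'=\Delta_mg$. By (2.2), the matrix $\Delta_m$ has bounded absolute row and column sums. Hence $\|f-g'\|_u\le C\|\bar g-g'\|_u$, and one may take $C=1$ if $u=2$. This gives (6.11). ∎

The last lemma is a standard fact of ergodic optimization (see Jenkinson (2006)).

**Lemma 6.** *As $n\to\infty$, $\ n^{-1}\min_{i\in\mathbb Z}\sum_{m=1}^n\Psi(2^{-m}i)\to\kappa$.*

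**Proof of Lemma 6.** The function $\Psi$ is continuous; for the Haar wavelet it equals one. The sum is $S_n(y)=\sum_{j=0}^{n-1}\Psi(2^jy)$ at $y=2^{-n}i$. By uniform continuity, rounding any $y$ to this grid changes $S_n(y)$ by $o(n)$.

Integration against an invariant measure gives $\min S_n\le n\kappa$. Conversely, the empirical measures of minimizing orbits have only invariant weak limit points, so $\liminf n^{-1}\min S_n\ge\kappa$. ∎

**Proof of Theorem 1.** The stated tuning gives $(1-2\eta)\ell=\ln T\ge rp\ln T$. The upper bound follows from Lemmas 2 and 4, since $\ell^{(u-p)/2}=o(\rho_T)$.

For the lower bound, take $v=e_0$ and $\delta=1/2$ in (6.9). At each depth $m\le m_1$, the vector $w$ has at most $F$ nonzero coefficients, and $|\tilde w_\lambda|\le Cx$. Hence

$$\|w\|_B^p\le Cx^p\Big(\sum_{m\le m_1}2^{-m\alpha q/p}\Big)^{p/q}.$$

In the three cases, the last factor has order $1$, $(\ln\ln T)^{p/q}$ and $(\ln T)^{-\alpha}$, respectively. Now apply (6.10). ∎

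**Proof of Theorem 2.**

*Lower bounds.* If $\alpha>0$, then $\|w\|_B^p\le x^p[v]$. Apply Lemma 5, take the supremum over $v$, and let $\delta\downarrow0$.

If $\alpha=0$, take $v=e_i$, where $i$ attains the minimum in Lemma 6 for $n=m_1$. By (2.3), $\|w\|_B^p=x^p(\kappa+o(1))m_1$. Since $m_1\sim\log_2\ln T$, Lemma 5 again gives the required bound.

Comparison with the upper bound of Theorem 1 now shows that $K<\infty$ and $\kappa>0$. That $K>0$ and $\kappa<\infty$ is immediate.

*Upper bounds: reduction to large entries.* Put $K^*=K$ if $\alpha>0$, and $K^*=1/\kappa$ if $\alpha=0$. By Lemma 2, it suffices to prove that

$$\bar D\le(K^*+o(1))N_0\ell^u. \tag{6.14}$$

This gives the assertion about $\hat g$, and letting $\eta\downarrow0$ gives the assertions about $R^*(T)$.

Fix small $\delta,\sigma>0$. Call a masked block *active* if $t_b>\delta\ell$. Call $i$ an *atom* of $v=v^b$ if $v(i)\ge\sigma\ell$. There are at most $1/\sigma$ atoms. Call the block *clean* if no atom lies within $\ell^{1-\sigma}$ of either of its endpoints.

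Suppose that an atom $i$ lies that close to an endpoint. We have

$$v(i)=\sum_{m\le M}\sum_kv_{mk}\psi_{mk}(i)+O(1).$$

By (6.1), some $\mu\in\Lambda^+(b)$ has $i\in I_\mu$ and $|v_\mu|\ge c\sigma\ell$. Its depth is bounded in terms of $\sigma$, and $|\theta_\mu|\ge c\sigma\ell/2$.

By (3.1), at most $C(\sigma)A_T^p\ell^{-p}$ indices have these last two properties, which do not involve $\mathcal P$. For each of them, $x_\mu$ lies within $2\ell^{1-\sigma}$ of an endpoint in a fraction $O(\ell^{-\sigma})$ of the partitions. The average number of masked blocks that are not clean is therefore $o(N_0)$. The supports of the $g^b$ have bounded overlap and $\|g^b\|_u\le2\ell$, so these blocks contribute $o(N_0\ell^u)$ on average.

Now let $b$ be clean. Let $\Pi$ be the orthogonal projection onto the span of the $\psi_\lambda$, $\lambda\in\Lambda(b)$. Let $a^b$ be the restriction of $v$ to its atoms in $b$. We use three estimates.

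First, by (2.4) and (6.1),

$$\|g^b+\Pi v\|_2^2\le\sum_\lambda\min(|v_\lambda|,9\tau)^2\le C\tau\ell=o(\ell^2).$$

Second, the part of $v$ outside its atoms has squared $\ell_2$ norm at most $\sigma\ell^2$.

Third, let $i$ be an atom. If $i\in I_\lambda$ and $F2^m\le\ell^{1-\sigma}$, then $\lambda\in\Lambda(b)$ exactly when $i\in b$. Since $\|P_me_i\|_2^2\le C2^{-m}$, it follows that $\|\Pi e_i-\mathbf 1(i\in b)e_i\|_2=o(1)$.

Together these estimates give

$$\|g^b+a^b\|_u\le\|g^b+a^b\|_2\le(\sqrt\sigma+o(1))\ell.$$

The vectors $a^b$, $b\in\mathcal P$, have disjoint supports. By Lemma 4, bounded overlap and Minkowski's inequality,

$$\bar D^{1/u}\le\max_{\mathcal P}\Big(\sum_b\|a^b\|_u^u\Big)^{1/u}+\big(C\delta^c+C(\delta)\sqrt\sigma+o(1)\big)(N_0\ell^u)^{1/u}, \tag{6.15}$$

where the sum is over clean active blocks.

Define the cost of a block by $\Gamma_b=\sum_{\lambda\in\Lambda(b)}2^{-m\alpha}|\tilde\theta_\lambda|^p$, so that $\sum_{b\in\mathcal P}\Gamma_b\le A_T^p$. It remains to compare $\|a^b\|_u^u$ with $\Gamma_b$ when $b$ is clean and $a^b\ne0$.

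*Case $\alpha>0$.* Let $U(\varrho)$ be the set of points within distance $\varrho$ of the atoms in $b$. As $\varrho$ runs through the powers of $4$ in $[\sqrt{\ln\ell},\ln\ell]$, the sets $U(2\varrho)\setminus U(\varrho/2)$ are disjoint. Their number tends to infinity, so one of them has $v$-mass $o(\ell)$.

For that $\varrho$, put $v'=v\mathbf 1_{U(\varrho)}$. It is supported in $b$, and we regard it as a sequence on $\mathbb Z$. Its nonzero coefficients are of three kinds.

- Suppose that $F2^m>\varrho/2$. There are at most $C/\sigma$ such coefficients at each depth, and $|\tilde v'_\lambda|\le C\ell$. They contribute $O(\ell^p\varrho^{-\alpha})=o(\ell^p)$ to $[v']$.
- Suppose that $F2^m\le\varrho/2$ and $I_\lambda$ crosses the boundary of $U(\varrho)$. There are again at most $C/\sigma$ at each depth. Here $I_\lambda\subset U(2\varrho)\setminus U(\varrho/2)$, so $\tilde v'_\lambda=o(\ell)$. Since $\alpha>0$, they contribute $o(\ell^p)$.
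- Otherwise $I_\lambda\subset U(\varrho)$, so $\lambda\in\Lambda(b)$ and $v'_\lambda=-\theta_\lambda+O(\sqrt\ell)$. There are $O(\ln\ell)$ such indices, and their weights are bounded by a power of $\ln\ell$. They contribute at most $\Gamma_b+o(\ell^p)$.

Applying (3.5) to $v'/\ell$ now gives

$$\|a^b\|_u^u\le\|v'\|_u^u\le K\ell^{u-p}\Gamma_b+o(\ell^u). \tag{6.16}$$

*Case $\alpha=0$.* Let $y=v(i)$ be the largest entry of $a^b$. Since $p<1\le u-1$,

$$\|a^b\|_u^u\le\ell y^{u-1}\le\ell^{u-p}y^p.$$

Put $n=\lfloor\sqrt M\rfloor$ and consider the depths $n\le m\le(1-2\sigma)M$. At these depths, every $\lambda$ with $i\in I_\lambda$ belongs to $\Lambda(b)$. For such $\lambda$, $|\tilde v_\lambda+\tilde\theta_\lambda|\le3\tau2^{m/2}=o(\ell)$.

If $\psi$ is continuous, let $V_m$ be the mass of $v$ within distance $2^m$ of $i$. By (2.3) and uniform continuity, whenever $i\in I_{mk}$,

$$\big|\tilde v_{mk}-V_{m-n}\psi(2^{-m}i-k)\big|\le o(\ell)+C(V_{m+n}-V_{m-n}).$$

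As $V_{m-n}\ge y$ and $p<1$, this implies

$$y^p\Psi(2^{-m}i)\le\sum_{k:\,i\in I_{mk}}|\tilde\theta_{mk}|^p+o(\ell^p)+C(V_{m+n}-V_{m-n})^p. \tag{6.17}$$

For the Haar wavelet, let $V_m$ instead be the mass of the dyadic interval of depth $m$ that contains $i$. The corresponding coefficient satisfies $|\tilde v_{mk}|\ge y-(V_m-V_{m-1})$, so (6.17) holds again.

Sum (6.17) over $m$. The differences $V_{m+n}-V_{m-n}$ add up to at most $2n\ell$. By concavity, their $p$th powers add up to at most $M^{1-p}(2n\ell)^p=o(M\ell^p)$. Lemma 6 gives $(1-2\sigma)\kappa My^p\le\Gamma_b+o(M\ell^p)$, and hence

$$\|a^b\|_u^u\le\frac{\ell^{u-p}\,\Gamma_b}{(1-2\sigma)\kappa M}+o(\ell^u). \tag{6.18}$$

Finally, sum (6.16) or (6.18) over the clean active blocks, of which there are at most $C(\delta)N_0$, and substitute in (6.15). Letting $T\to\infty$, then $\sigma\downarrow0$, and then $\delta\downarrow0$ proves (6.14). ∎

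**Proof of Theorem 3.** We have $\Delta_mw=-x\Delta_mv$. The first bound follows from (6.11) with any fixed $m$ and $v$ for which $\Delta_mv\ne0$. The second follows by taking the supremum over $m$ and $v$ and letting $\delta\downarrow0$.

It remains to show that $K<K_1$ when $u=2$ and $\alpha>0$. In this case $s\le0$ and $p<2$. For $v$ as in (3.5), write $X_m$ and $Y_m$ for the numerator and denominator in (4.1), and put $y=\|v\|_2$. Then

$$\sum_mX_m=y^2,\qquad\sum_mY_m=[v],\qquad X_m\le Y_m\max_k|v_{mk}|^{2-p}.$$

In particular, $0<K_1\le1$ and $y^2/[v]\le y^{2-p}$.

By (6.1), there is an $m_2$, independent of $v$, such that $X_m\le K_1Y_m/2$ for $m>m_2$. Therefore

$$K_1[v]\ge y^2+\sum_{m>m_2}X_m=y^2+\|P_{m_2}v\|_2^2.$$

Take the function $h$ from the proof of Lemma 3 on $\mathbb Z$, with depth $m_2$ and $S=\infty$, centered at a largest entry of $v$. It lies in the range of $P_{m_2}$ and has bounded $\ell_2$ norm. Also $\langle v,h\rangle\ge\|v\|_\infty/2\ge y^2/2$. Thus $\|P_{m_2}v\|_2\ge cy^2$, and

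$$K\le\sup_{y>0}\min\Big\{y^{2-p},\frac{K_1}{1+c^2y^2}\Big\}<K_1.\qquad∎$$

**Proof of Corollary 1.** Since $\Psi\equiv1$, we have $\kappa=1$.

Let $0<\alpha\le1$. Then $p<2$ and $t=2^{-\alpha}\in[1/2,1)$. For $x_1,x_2\ge0$ with $x_1+x_2\le1$,

$$x_1^2+x_2^2=\tfrac12(x_1-x_2)^2+\tfrac12(x_1+x_2)^2\le(1-t)|x_1-x_2|^p+t(x_1+x_2)^2.$$

Let $Z_m$ be the sum of $v(Q)^2$ over the dyadic intervals of depth $m$. The Haar coefficient $\tilde v_{mk}$ is the difference between the masses of the two halves of such an interval. Hence

$$Z_{m-1}\le(1-t)\sum_k|\tilde v_{mk}|^p+tZ_m.$$

Iteration gives $\|v\|_u^u\le Z_0\le(t^{-1}-1)[v]$, with equality for $v=e_0$. So $K=2^\alpha-1$. Finally, for $u=2$, (3.3) gives $\alpha\le p/2<1$. ∎

**Proof of Corollary 2.** Taking $m=1$ and $v=e_0$ in (4.1) gives $K_1\ge2^{\alpha-1}$. Combine this with Theorems 2 and 3 and Corollary 1. ∎
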